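# A COMMON CONVERGENCE PROOF FOR EMML, SMART AND CONSISTENT MART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a nonnegative matrix with column sums one and no zero row, and let $y>0$. From any positive starting vector, the EMML algorithm converges to a nonnegative minimizer of the cross-entropy $KL(y,Px)$, and SMART converges to the nonnegative minimizer of $KL(Px,y)$ nearest the starting vector in cross-entropy. When $y=Px$ has a nonnegative solution, MART has the same limit as SMART. We give one short proof of these known results. Measured against a minimizer, the EMML multiplier is an arithmetic mean and the SMART and MART multipliers are geometric means, except that they may be smaller where the minimizer vanishes. A one-line estimate covers every multiplier between the two means. The known support and uniqueness results follow.

## 1. Introduction

The "expectation maximization maximum likelihood" (EMML) algorithm was brought to emission tomography by Shepp and Vardi [1] in 1982. Its convergence was proved in [2] by means of the alternating minimization theory of Csiszár and Tusnády [3]; Cover [4] studied the same iteration for portfolio selection. Iusem [5] gave a shorter proof. The shortest we know is that of Zhao [6], which combines the Kuhn-Tucker conditions and Jensen's inequality with Cover's monotonicity lemma and Pinsker's inequality.

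The "simultaneous multiplicative algebraic reconstruction technique" (SMART) goes back to Schmidlin [7] and to Darroch and Ratcliff [8], and was analyzed for inconsistent systems by Byrne [9]. Its row-by-row relative, MART, comes from [10], with a convergence theorem due to Lent [11]. In [12] Byrne develops all three algorithms side by side, each from its own pair of identities; see also [13]. SMART has since been treated as mirror descent [14,15]. Both treatments of SMART rest on a Pythagorean or three-point identity, together with the inequality $KL(Px,Pz)\le KL(x,z)$.

Our aim is a simpler proof of the main result of [12], which is stated there as EMML 8, 10, 11, SMART 8, 10, 11 and MART 4. For positive data, a positive starting vector $x^0$ and column sums one, it says the following. EMML and SMART converge to nonnegative minimizers, of maximal support, of $KL(y,Px)$ and $KL(Px,y)$ respectively. Among the minimizers, the SMART limit is the one with least $KL(x,x^0)$. In the consistent case, when $y=Px$ has a nonnegative solution, MART has this limit too. In the inconsistent case a rank condition makes the minimizer unique and sparse.

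The idea is to compare $Px$ with $Pz$, for a minimizer $z$, rather than with $y$. This resembles replacing the data of a least squares problem by their projection onto the range. The easy estimate for consistent systems then serves for inconsistent ones as well, and the same estimate serves for all three algorithms. The convergence proof needs no alternating minimization, no three-point identity and no comparison of $KL(Px,Pz)$ with $KL(x,z)$. It also does not need the objective to decrease, and we reprove neither that fact nor the rates in [6,14].

Several ingredients are borrowed. For consistent systems the inequality of the means is used in [8] and in [12, EMML 6]. The two means in (2.4) have the form of Byrne's block-iterative multipliers [16], and weighted means of EM and MART steps are studied in [17]. For EMML alone, our key step is a rearrangement of [6, Lemma 3], and the saving is modest: the results of Cover and Pinsker drop out. The main saving is that SMART, including its inconsistent case, and MART now need no estimate of their own. We have not found this common reduction in the literature.

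We treat EMML and SMART together, then MART, and finally data with zero entries.

## 2. The EMML and SMART algorithms

Let $P\ge0$ be an $I$ by $J$ matrix with column sums one and no zero row, and write $Px_i$ for $(Px)_i$. Let $x^0>0$. As in [13] we take $y>0$; zero entries are treated in Section 4. Both algorithms have the form

$$x_j^{k+1}=x_j^k\,g_j(x^k),\qquad k=0,1,2,\dots, \tag{2.1}$$

with multipliers $g_j$ and objective $f$ as follows.

**EMML** $\quad g_j(x)=\sum_i P_{i,j}\,(y_i/Px_i),\qquad f(x)=KL(y,Px).$

**SMART** $\quad g_j(x)=\prod_i (y_i/Px_i)^{P_{i,j}},\qquad f(x)=KL(Px,y).$

All iterates are positive. Let $Z$ be the set of minimizers of $f$ over $x\ge0$. In the consistent case $Z$ is the set of nonnegative solutions of $y=Px$.

Here $KL(a,b)=\sum_n[a_n\log(a_n/b_n)+b_n-a_n]$, where a term equals $b_n$ if $a_n=0$, and $+\infty$ if $a_n>0=b_n$. For fixed $a\ge0$, the function $KL(a,\cdot)$ is continuous with values in $[0,\infty]$, vanishes only at $a$, and tends to infinity at infinity. Hence $KL(a,b^k)\to0$ if and only if $b^k\to a$. For fixed $b>0$, the function $KL(\cdot,b)$ is also continuous and tends to infinity at infinity. For $z\ge0$ and $x,x'>0$ the definition gives

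$$KL(z,x)-KL(z,x')=\sum_j z_j\log(x_j'/x_j)-\sum_j(x_j'-x_j). \tag{2.2}$$

### 2.1. Necessary conditions for minimizers

**EMML-SMART 1** *The set $Z$ is nonempty. Every $z\in Z$ satisfies $Pz>0$ and*

$$g_j(z)\le1\ \text{ for all } j,\qquad g_j(z)=1\ \text{ if } z_j>0. \tag{2.3}$$

*Proof.* The function $f$ is continuous and is finite at $x^0$. It tends to infinity at infinity, since $\sum Px_i=\sum x_j$. So it attains a finite minimum. For EMML, finiteness forces $Pz>0$. For SMART, the derivative of $f(z+tx^0)$ at $t>0$ is $\sum_i Px_i^0\log[(Pz_i+tPx_i^0)/y_i]$. If some $Pz_i$ were zero, this would tend to $-\infty$ as $t\downarrow0$, contradicting minimality.

The $j$th partial derivative of $f$ at $z$ is $1-g_j(z)$ for EMML and $-\log g_j(z)$ for SMART. At a minimizer it is nonnegative, and it is zero if $z_j>0$. □

### 2.2. The two means

Let $A\ge0$ be a matrix with column sums at most one. Given $x>0$ and $z\ge0$ with $Az>0$, put $s_i=Az_i/Ax_i$ and

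$$G_j=\prod_i s_i^{A_{i,j}},\qquad M_j=1+\sum_i A_{i,j}(s_i-1). \tag{2.4}$$

These are the geometric and arithmetic means of the numbers $s_i$, with weights $A_{i,j}$, and the number $1$, with the remaining weight $1-\sum_iA_{i,j}$. Therefore $G_j\le M_j$.

**LEMMA 2.1.** *Suppose that $x'>0$ satisfies $x_j'/x_j\le M_j$ for all $j$, and $x'_j/x_j\ge G_j$ whenever $z_j>0$. Then*

$$KL(z,x)-KL(z,x')\ge KL(Az,Ax).$$

*Proof.* By (2.2), the left side is at least

$$\sum_j z_j\log G_j-\sum_j x_j(M_j-1)=\sum_i Az_i\log s_i-\sum_i Ax_i\,(s_i-1)=KL(Az,Ax).\qquad\square$$

**EMML-SMART 2** *Let $z\in Z$. Put $A_{i,j}=P_{i,j}\,y_i/Pz_i$ for EMML, and $A=P$ for SMART. Then, for every $k$,*

$$KL(z,x^k)-KL(z,x^{k+1})\ge KL(Az,Ax^k). \tag{2.5}$$

*Proof.* The $j$th column sum of $A$ is $g_j(z)\le1$ for EMML and $1$ for SMART. Take $x=x^k$. In both cases $s_i=Pz_i/Px_i$, so $y_i/Px_i=(y_i/Pz_i)\,s_i$. Substituting this into the multipliers gives

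$$\text{EMML:}\quad g_j(x)=M_j-\bigl(1-g_j(z)\bigr),\qquad\qquad\text{SMART:}\quad g_j(x)=g_j(z)\,G_j.$$

By (2.3), each multiplier is at most the mean in its formula, and equals that mean when $z_j>0$. Since $G_j\le M_j$, Lemma 2.1 applies. □

### 2.3. Convergence

The consistent and inconsistent cases need not be distinguished. The cluster point argument below is the usual one [2,6,12].

**EMML-SMART 3** *The sequence $\{x^k\}$ converges to some $x^\infty\in Z$. For every $z\in Z$ we have $Pz=Px^\infty$, the sequence $\{KL(z,x^k)\}$ is nonincreasing, and $KL(z,x^\infty)<\infty$. In particular, the support of $x^\infty$ contains that of $z$.*

*Proof.* Fix $z\in Z$. By (2.5), $\{KL(z,x^k)\}$ is nonincreasing, so $\{x^k\}$ is bounded. Summing (2.5) gives $\sum_kKL(Az,Ax^k)\le KL(z,x^0)<\infty$, so $Ax^k\to Az$. The rows of $A$ are positive multiples of those of $P$, and hence $Px^k\to Pz$.

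Let $x^\infty$ be a cluster point of $\{x^k\}$. Then $Px^\infty=Pz$, so $x^\infty\in Z$. Consequently $\{KL(x^\infty,x^k)\}$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero, and $x^k\to x^\infty$. Finally, $KL(z,x^\infty)\le KL(z,x^0)<\infty$. □

### 2.4. The limit of SMART

The limit is identified by the classical argument for log-linear families [8,18].

**SMART 4** *For every $z\in Z$,*

$$KL(z,x^0)=KL(z,x^\infty)+KL(x^\infty,x^0). \tag{2.6}$$

*Thus $x^\infty$ is the unique minimizer of $KL(z,x^0)$ over $Z$. If $x^0$ is constant, then $x^\infty$ maximizes the Shannon entropy $-\sum z_j\log z_j$ over $Z$.*

*Proof.* Each step adds a linear combination of the rows of $P$ to the vector $(\log x_j^k)$. So there are vectors $v^k$ with

$$\log(x_j^k/x_j^0)=\sum_iP_{i,j}v_i^k. \tag{2.7}$$

By (2.2), the difference $KL(z,x^0)-KL(z,x^k)$ then depends on $z$ only through $Pz$. It therefore has the same value at $z$ as at $x^\infty$, and letting $k\to\infty$ gives (2.6). The entropy statement follows because $\sum z_j=\sum Pz_i$ is constant on $Z$. □

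### 2.5. Uniqueness in the inconsistent case

**Definition** [12] The matrix $P$ has the *full rank property* if every matrix formed from a nonempty set of its columns has full rank.

The rank argument that follows is Byrne's [9,12].

**EMML-SMART 5** *If $P$ has the full rank property and $y=Px$ has no nonnegative solution, then $Z=\{x^\infty\}$, and $x^\infty$ has at most $I-1$ nonzero entries.*

*Proof.* Let $S$ be the support of $x^\infty$, and let $Q$ consist of the columns of $P$ indexed by $S$. Put $w_i=(y_i/Px^\infty_i)-1$ for EMML and $w_i=\log(y_i/Px_i^\infty)$ for SMART. Inconsistency gives $w\ne0$, and (2.3) gives $Q^Tw=0$. So the rank of $Q$, which is $\min(I,|S|)$, is less than $I$. Hence $|S|\le I-1$ and $Q$ is one-to-one. By EMML-SMART 3, every $z\in Z$ is supported in $S$ and satisfies $Pz=Px^\infty$. Therefore $z=x^\infty$. □

## 3. The MART algorithm

MART takes the equations one at a time, in cyclic order. With $i=i(k)=(k \bmod I)+1$, its step is

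$$x_j^{k+1}=x_j^k\,(y_i/Px_i^k)^{P_{i,j}}. \tag{3.1}$$

### 3.1. MART in the consistent case

We keep the assumptions of Section 2 and suppose that $Z=\{z\ge0:Pz=y\}$ is nonempty.

**MART 1** *For $z\in Z$ and $i=i(k)$, we have $KL(z,x^k)-KL(z,x^{k+1})\ge KL(y_i,Px_i^k)$.*

*Proof.* Apply Lemma 2.1 with $A$ the $i$th row of $P$. The multiplier in (3.1) is exactly $G_j$. □

**MART 2** *The MART sequence converges to the unique minimizer of $KL(z,x^0)$ over $Z$. If $x^0$ is constant, this is the solution of maximum Shannon entropy.*

*Proof.* Summing MART 1 shows that $\{x^k\}$ is bounded and that $y_{i(k)}/Px^k_{i(k)}\to1$. By (3.1), $x^{k+1}-x^k\to0$. Every equation is used in any $I$ consecutive steps, so $Px^k\to y$. The second paragraph of the proof of EMML-SMART 3 now applies unchanged. So does the proof of SMART 4, since (3.1) also gives (2.7). □

**Remark** Apart from the entropy statement, this section needs only $P_{i,j}\le1$ in place of column sums one.

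## 4. Data with zero entries

The introduction of [12] allows $y\ge0$, but its uniqueness statements for EMML require $y>0$. For example, let $y=(1,0,0)^T$ and let $P$ have columns $(\frac12,\frac12,0)^T$ and $(\frac12,0,\frac12)^T$. The system is inconsistent and $P$ has the full rank property. Yet every $x\ge0$ with $x_1+x_2=1$ minimizes $KL(y,Px)$, so neither $x$ nor $Px$ is unique.

Convergence to a minimizer of maximal support, and the description of the SMART and MART limits, do remain valid when $y$ has zero entries. In the iterations we keep zero coordinates at zero, omit the EMML terms with $y_i=0$, and omit the SMART and MART factors with $P_{i,j}=0$.

For EMML, let $D$ be the set of $j$ with $P_{i,j}y_i=0$ for all $i$. For SMART and MART, let $D$ be the set of $j$ with $P_{i,j}>0=y_i$ for some $i$. Minimizers vanish on $D$: in the first case $f$ is strictly increasing in $x_j$, and in the second it is infinite when $x_j>0$. The iterates stay positive off $D$, and vanish on $D$ after one step ($I$ steps for MART). If $D$ contains every index, we are done. Otherwise delete the columns in $D$, and any rows that become zero. This changes $f$ only by a constant.

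**SMART and MART** The remaining data are positive, so our results apply to the tail of the sequence. Off $D$, (2.7) holds from the start, so the limit is still characterized by the original $x^0$. The SMART case of EMML-SMART 5 also survives, since $Q$ now has a zero row and so has rank less than $I$.

**EMML** Here

$$f(x)=\sum_jx_j-\sum_{i:\,y_i>0}y_i\log Px_i+\text{constant}.$$

The arguments of Sections 2.1–2.3 apply with $i$ restricted to the rows where $y_i>0$. They give $Px_i^\infty=Pz_i$ on those rows, for a cluster point $x^\infty$ and any $z\in Z$. The identity $\sum_jx_jg_j(x)=\sum_iy_i$, with (2.1) and (2.3), gives $\sum x_j^\infty=\sum y_i=\sum z_j$. Hence $f(x^\infty)=f(z)$, so $x^\infty\in Z$, and the proof concludes as before.
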